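\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\varepsilon}
\newcommand{\pl}{\partial}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks
\begin{document}

\title{Continuum Limits of Gradient Line Networks with Large Fixed Buffers, with Application to Random Access with Capture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuum models of large wireless networks have been justified by letting the buffer size grow with the number of nodes. We prove a continuum limit in which the buffer size stays fixed. We consider slotted, message-conserving protocols on a line whose mean current is a discrete gradient, under three further conditions of nondegeneracy and mean-field stability. For every buffer size above a threshold that depends only on the protocol, the chain has exactly one shift-invariant stationary law at each density, and its queue-length profile converges weakly to the solution of a nonlinear diffusion-convection equation. We need no formula for the stationary laws, no reversibility, no monotonicity, and no smallness of the interference. The conditions hold for the wireless line network of Zhang, Chong, Hannig, and Estep with a constant diffusion coefficient below $1/2$, provided that a message survives a collision with some positive probability, however small.
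\end{abstract}

\begin{IEEEkeywords}
Continuum modeling, hydrodynamic limit, finite buffer, probabilistic cellular automaton, random access.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{partial} differential equation (PDE) can describe a network that is far too large to simulate. Following~\cite{CEH}, Zhang, Chong, Hannig, and Estep~\cite{ZCHE} derived such an equation for $N$ wireless nodes with buffers of size $M$. Their argument takes two limits. They first let $M\to\infty$, which removes the randomness at every node, and then let $N\to\infty$ in the resulting difference scheme. A real network, however, grows by adding nodes, and its buffers stay as they are. The basic question is therefore whether $N\to\infty$ alone produces a PDE.

When $M$ is fixed, the queue lengths remain random and correlated however large $N$ is. The coefficients of a limiting PDE must then be averages under the stationary laws of the infinite network, and one has to show that these averages are determined by the density. Collisions and simultaneous transmissions make the chain irreversible and non-monotone, and we have no formula for its stationary laws.

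In this paper we solve this problem for a class of protocols on a line. In Section~\ref{sec:general} we assume that the mean current is a discrete gradient, that single links can be switched on and off by the local randomness, and that the mean-field ordinary differential equation (ODE) is stable in a local and a global sense. For every fixed $M\geq M_0$, where $M_0$ depends only on the protocol, we classify the shift-invariant stationary laws (Theorem~\ref{thm:eq}). We then prove that spatial averages of the queue lengths converge to the solution of a PDE as $N\to\infty$ (Theorem~\ref{thm:pde}). The initial profile is arbitrary, so it may contain empty and full regions. Sinks, weakly biased routing, message generation, and overflow are included.

In Section~\ref{sec:app} we verify the assumptions for the line network of~\cite{ZCHE} with a constant diffusion coefficient $b<1/2$ and with \emph{capture}~\cite{Roberts}: a message survives a collision with a probability $\kappa\in(0,1/2]$, which may be arbitrarily small. The limit is within $O(1/M)$ of the solution of the mean-field PDE, as long as that solution stays away from full buffers. We do not cover the case $\kappa=0$ treated in~\cite{ZCHE}, where the classification of stationary laws is false, or two-dimensional networks.

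Our main tool, introduced on an example in Section~\ref{sec:walks}, is an exact linearization of the discrete chain. We represent the effect of one extra message by real charges attached to the vacant buffer cells of the \emph{unperturbed} chain. These charges obey an energy inequality that holds from every initial state and at all length scales. Thus $M_0$ can be chosen once, independently of $N$.

Later versions of the network model~\cite{Access,AAA} still let $M\to\infty$, and finite-buffer line networks are commonly analyzed by decoupling approximations~\cite{VTF}. In statistical mechanics a limit with $M$ fixed is called a hydrodynamic limit. The entropy methods~\cite{GPV,Yau} and recent work such as~\cite{MM,FGW,FGHS} start from explicit stationary laws. Monotonicity can replace them, as in~\cite{BGRS} on the Euler scale. Closest in aim is the work of Bricmont and Kupiainen~\cite{BK}, who use renormalization to derive a linear heat equation for small summable data in a weak, autonomous random environment. We know of no earlier result that covers the chains considered here. We do borrow several ideas. Funaki and Spohn~\cite{FS} used an energy contraction to classify stationary laws and derive a hydrodynamic limit for reversible interface models. Derivatives of semigroups are represented by auxiliary processes in~\cite{HS,CJ}. The gradient identity of Section~\ref{sec:app} comes from that of facilitated exclusion~\cite{BESS}, and the comparison argument there follows Ishii and Lions~\cite{IL}.

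\section{Charges on Multiple Random Walks}\label{sec:walks}
This example motivates the construction and is not used in the proofs. Let finitely many walkers move independently on $\Z$, each jumping to either side at rate one. They play the role of the vacant cells in an almost full network, so adding a message means deleting a walker.

Deleting a walker now has the same effect as letting it move and deleting it later. A linear combination of deletions is therefore described by a charge $q_\iota$ carried by each walker $\iota$. Walkers on the same node are interchangeable, so we may replace their charges by their average at any time. If node $j$ holds $\eta_j$ walkers with total charge $v_j$, each of them then carries $v_j/\eta_j$.

Suppose that the total charge is zero, and let $y_\iota$ be the positions. The squared $H^{-1}$ norm of $v$ is $-\frac12\sum_{\iota,\iota'}q_\iota q_{\iota'}|y_\iota-y_{\iota'}|$. The distance between two different walkers has drift $4$ when they share a node and drift $0$ otherwise. Hence the squared norm has drift
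\begin{equation}\label{eq:toy}
-2\sum_{j:\eta_j\geq1}\Bigl(1-\frac1{\eta_j}\Bigr)v_j^2 .
\end{equation}
Perturbations thus dissipate, and no stationary law was needed to see it.

Three difficulties arise in a network. First, one extra message changes the transmissions of other nodes, so it is not clear that charges can represent it. Second, \eqref{eq:toy} gives no dissipation when $\eta_j=1$, which leaves no room for interactions. Third, strong interference can create energy where neighboring queue lengths are very different. Lemmas~\ref{lem:kernel}, \ref{lem:energy}, and~\ref{lem:rough} deal with these in turn.

\section{Continuum Limits with Fixed Buffer Size}\label{sec:general}
\subsection{General Setting}
Until Section~\ref{sec:pde}, the nodes form either $\Z$ or a ring of $N$ nodes, long enough that the bounded windows used below do not wrap around. Node $n$ holds $X_n(k)\in\{0,\ldots,M\}$ messages at time $k$, and $x=X/M$. We write $\tau_n$ for the shift, $\delta_n$ for the $n$th unit vector, and $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm. Put
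\[
(\nabla y)_n=y_{n+1}-y_n,\qquad(\nabla^*J)_n=J_{n-1}-J_n,\qquad\Delta=-\nabla^*\nabla .
\]
A function is \emph{local} if it depends on finitely many coordinates. A prime denotes the value after one slot.

In each slot, node $n$ draws a bit $B_n$ with mean $x_n$ and a mark $U_n$ from a fixed, strictly positive law $\pi$ on a finite set. All draws are independent. The node is a transmitter if $B_n=1$ and a listener if $B_n=0$. A set of links $\{n,n+1\}$ is \emph{admissible} for $B$ if its links are disjoint and each joins a transmitter to a listener.

A \emph{protocol} assigns to $(B,U)$ an admissible set $S(B,U)$, and one message crosses each link of this set from the transmitter to the listener. Let $J_n\in\{-1,0,1\}$ be the resulting current from $n$ to $n+1$. We require $J_n=J_0(\tau_nB,\tau_nU)$, where $J_0$ depends only on the coordinates in $[-r,r]$, $r\geq1$, and does not depend on $M$. If $B^S$ denotes $B$ with its values exchanged across each link of $S$, the chain evolves by
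\begin{equation}\label{eq:chain}
X'=X+\nabla^*J=X-B+B^{S(B,U)}.
\end{equation}
Its transition operator is denoted by $P$. Throughout this section, assume:
\begin{enumerate}
\item[(1a)] If an admissible set differs from $S(B,U)$ only in the link $\{n,n+1\}$, then it equals $S(B,\tilde U)$ for some $\tilde U$ that agrees with $U$ outside $[n-r,n+r]$.
\item[(1b)] There is a polynomial $h(x_{-r},\ldots,x_r)$, affine in each variable and with $h(0)=0$, such that $\E[J_n\mid X]=h_n-h_{n+1}$, where $h_n=h(\tau_nx)$.
\item[(1c)] At every constant profile with value in $[0,1]$, $\pl_0h>\sum_{m\neq0}|\pl_mh|$.
\item[(1d)] Every solution $y:\mathbb R\to[0,1]^\Z$ of the ODE $\dot y_n=h_{n-1}(y)-2h_n(y)+h_{n+1}(y)$ is constant in space and time.
\end{enumerate}
None of these conditions involves $M$. Until Section~\ref{sec:pde}, constants depend only on the protocol unless we indicate otherwise, and ``$M$ large'' means that $M$ exceeds such a constant.

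We record two consequences of (1b). No message moves between two empty nodes, so $h(x)=0$ if $x$ vanishes on $n\leq0$ or on $n\geq0$. Similarly, if all nodes except $j$ are full, then $h_n=h(\one)$ for $n\neq j$. Hence the matrix $H_{nj}(x)=\pl h_n/\pl x_j$ satisfies
\begin{equation}\label{eq:a}
H(\one)=aI,
\end{equation}
where $a>0$ by (1c). Taking $x_j=0$ shows that a single listener among transmitters receives from the left with probability $a$ and from the right with probability $a$.

\subsection{Approximation by the ODE}
We use the ODE only on a time interval of fixed length. Let $R=2r+4$. Given $\ep>0$, call node $j$ \emph{rough} if $|x_m-x_j|>\ep$ for some $m$ with $|m-j|\leq R$.

\begin{lemma}\label{lem:ode}
For each $\ep>0$ there are an integer $t_0$ and a constant $C_\ep$ such that, for every $M$, every initial state, and every $j$,
\[
\Prob\{j\text{ is rough at time }t_0M\}\leq C_\ep M^{-9}.
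\]
\end{lemma}
\begin{IEEEproof}
The vector field of the ODE is Lipschitz in the supremum norm, and it preserves $[0,1]^\Z$ because empty nodes cannot send and full nodes cannot receive. There is an integer $t_0$ such that every solution on $[0,\infty)$ satisfies $|y_m(t_0)-y_j(t_0)|\leq\ep/2$ for $|m-j|\leq R$. Otherwise we could translate a sequence of counterexamples in space and time and extract a limit that contradicts (1d). Rings are covered by periodic extension.

Let $y(0)=x(0)$. As in~\cite{Kurtz}, $x_n(k)-y_n(k/M)$ is the sum of the accumulated difference of the drifts, an error $O(1/M)$, and a martingale with increments $O(1/M)$. Azuma's inequality and Gronwall's lemma give
\[
\sup_n\|x_n(t_0M)-y_n(t_0)\|_{L^{18}}\leq C_\ep M^{-1/2}.
\]
Markov's inequality completes the proof.
\end{IEEEproof}

\subsection{The Tangent Process}
In this subsection and the next we work on a ring. Let $D_ju(X)=u(X+\delta_j)-u(X)$, and let $Y(B,U)=B^{S(B,U)}$. The first lemma expresses the effect of an extra transmitter through derivatives at the unperturbed outcome.

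\begin{lemma}\label{lem:kernel}
Whenever $B_j=0$, there are vectors $K_j(B,U)$ with entries bounded by $C$ and with the following properties. The entries of $K_j$ sum to one, and they vanish outside $\{m:|m-j|\leq r+1,\ Y_m(B,U)=0\}$. For every function $F$ on $\{0,1\}^N$,
\begin{equation}\label{eq:kernel}
\E_U\bigl[F(Y(B+\delta_j,U))-F(Y(B,U))\bigr]=\E_U\ip{K_j(B,U)}{DF(Y(B,U))}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix $B$ and $U$. Remove from $S(B+\delta_j,U)$ the link containing $j$, if there is one, and call the result $S^*$. This set is admissible for $B$, and $Y(B+\delta_j,U)=B^{S^*}+\delta_l$, where $l$ is the other end of the removed link, or $l=j$ if none was removed.

The sets $S(B,U)$ and $S^*$ differ only in links $\{n,n+1\}$ with $|n-j|\leq r$. By first deleting and then adding links one at a time, we obtain admissible sets $S_0=S(B,U),S_1,\ldots,S_p=S^*$ with $p\leq2r+1$. By (1a), $S_i=S(B,U^i)$, where $U^0=U$ and each $U^i$ agrees with $U$ outside $[j-2r,j+2r]$.

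Put $Y^i=Y(B,U^i)$. The vectors $Y^{i-1}$ and $Y^i$ differ by an exchange across one link. Filling the zero on that link gives $Y^{i-1}+\delta_{l_{i-1}}=Y^i+\delta_{m_i}$. With $l_p=l$, telescoping yields
\[
F(Y^p+\delta_l)-F(Y^0)=\sum_{i=0}^p\ip{\alpha_i(U)}{DF(Y^i)},\qquad
\alpha_0=\delta_{l_0},\quad\alpha_i=\delta_{l_i}-\delta_{m_i}\ \ (i\geq1).
\]
Writing $\pi$ also for the product law, define
\[
K_j(B,\tilde U)=\sum_{(U,i):\,U^i=\tilde U}\frac{\pi(U)}{\pi(\tilde U)}\,\alpha_i(U).
\]
Then \eqref{eq:kernel} and the support property hold. Both the number of terms and the ratios are bounded. The term $(\tilde U,0)$ has sum one and all other terms have sum zero.
\end{IEEEproof}

Let $\eta_j=M-X_j$ be the number of \emph{vacancies} at $j$. A \emph{tangent vector} at $X$ is a vector $v\in\mathbb R^N$ that vanishes at the full nodes. Sums involving $v_j$ run over the other nodes. Each vacancy at $j$ carries the charge $q_j=v_j/\eta_j$. Along with \eqref{eq:chain}, we update $v$ by
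\begin{equation}\label{eq:tangent}
v'=v+\sum_{j:B_j=0}q_j(K_j-\delta_j).
\end{equation}
With $\tilde q=\sum_{j:B_j=0}q_jK_j$, we have
\begin{equation}\label{eq:split}
v_m'=(\eta_m-1_{\{B_m=0\}})q_m+\tilde q_m,\qquad
\eta_m'=(\eta_m-1_{\{B_m=0\}})+1_{\{Y_m=0\}}.
\end{equation}
Thus $v'$ is a tangent vector at $X'$. The mean $\bar v=N^{-1}\sum_jv_j$ is conserved along every trajectory.

\begin{lemma}\label{lem:inter}
For every function $u$ and every $k$,
\begin{equation}\label{eq:inter}
\ip{v}{DP^ku(X)}=\E\ip{v(k)}{Du(X(k))}.
\end{equation}
In particular, $\E v'=v+M^{-1}\Delta Hv$.
\end{lemma}
\begin{IEEEproof}
Adding a message at $j$ moves probability $1/M$ from $B_j=0$ to $B_j=1$. Since $\Prob\{B_j=0\}=\eta_j/M$,
\[
\eta_jD_jPu(X)=\E\bigl[(\eta_j-1_{\{B_j=0\}})D_ju(X')\bigr]
+\E\bigl[1_{\{B_j=0\}}\bigl(u(X-B+Y(B+\delta_j,U))-u(X')\bigr)\bigr].
\]
The coefficient in the first term is zero whenever $X_j'=M$. Apply \eqref{eq:kernel} with $F(Y)=u(X-B+Y)$, multiply by $q_j$, and sum over $j$. By \eqref{eq:split} this is \eqref{eq:inter} for $k=1$, and induction gives the general case. For the last assertion take $u=X_m$, and use that $h$ is affine in each variable.
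\end{IEEEproof}

\subsection{Energy Estimates}
For a length scale $L\geq1$, let $A=(I-L^2\Delta)^{-1}$. Then $0\leq A\leq I$ and $L^2A\Delta=A-I$. Write $\hat v=v-\bar v\one$. If $\eta_j\geq1$, let $d_j$ be the distance from a vacancy at $j$ to the nearest other vacancy. Thus $d_j=0$ if $\eta_j\geq2$, and $d_j=\infty$ if there is no other vacancy. For $\zeta\in(0,1)$ and $\gamma>0$, define
\[
\mathcal F=\sum_j\frac{v_j^2}{\eta_j}(2-\zeta^{d_j}),\qquad
\mathcal E=L^2\ip{\hat v}{A\hat v}+\gamma\mathcal F,\qquad
\Xi=\sum_j\zeta^{d_j}v_j^2,\qquad
\mathcal R=\sum_{j\text{ rough}}v_j^2 .
\]
The term $\mathcal F$ supplies the dissipation that is missing from \eqref{eq:toy}.

Let $w_j=1-x_j$ and $\tilde w_j=\sum_{0<|m-j|\leq R}w_m$. Column $j$ of $H$ does not depend on $x_j$, so by \eqref{eq:a} it equals $a\delta_j$ when $d_j>R$. Consequently,
\begin{equation}\label{eq:Hv}
\|Hv-av\|^2\leq C\zeta^{-R}\,\Xi .
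\end{equation}

\begin{lemma}\label{lem:energy}
There are positive constants $\zeta,\gamma,\ep,c_2,C_0,C$ such that, for $M$ large and all $L$, $X$, and $v$,
\begin{equation}\label{eq:energy}
M\,\E[\mathcal E'-\mathcal E]\leq C_0L^{-2}\mathcal E-c_2\Xi+C\mathcal R+2\bar v\ip{\one}{Hv}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
In steps 1 and 2, the constants $C$ do not depend on $\zeta$, $\gamma$, or $\ep$. Call a listener $j$ \emph{lone} if there is no other listener within distance $R$. In that case $Y(B,U)$ has exactly one zero $j'$ within distance $r+1$ of $j$. Lemma~\ref{lem:kernel} then forces $K_j=\delta_{j'}$. Given $B$, we have $j'=j\pm1$ with probability $a$ each, and $j'=j$ otherwise. The probability that $j$ is a listener but is not lone is at most $w_j\tilde w_j$.

\emph{1) The first term of $\mathcal E$.} Write $K_j-\delta_j=\nabla^*Z_j$, where $Z_j$ is bounded and supported within distance $r+1$ of $j$. Then $v'-v=\nabla^*Z$ with $Z=\sum_{j:B_j=0}q_jZ_j$, and
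\[
L^2\ip{v'-v}{A(v'-v)}=\ip{Z}{(I-A)Z}\leq\|Z\|^2.
\]
For a lone listener, $\|Z_j\|^2=1_{\{j'\neq j\}}$, and the support of $Z_j$ meets none of the others. Hence $\E\|Z\|^2\leq\sum_jq_j^2w_j(2a+C\tilde w_j)$. Also $\ip{v}{Hv}\geq\sum_j\mu_jv_j^2$, where
\[
\mu_j=H_{jj}-\tfrac12\sum_{m\neq j,\ \eta_m\geq1}(|H_{jm}|+|H_{mj}|).
\]
By Lemma~\ref{lem:inter}, $M$ times the expected change of $L^2\ip{\hat v}{A\hat v}$ is therefore at most
\begin{equation}\label{eq:step1}
\sum_j\lambda_jv_j^2+2\bar v\ip{\one}{Hv}+2\ip{A\hat v}{Hv},\qquad
\lambda_j=-2\mu_j+\frac{2a+C\tilde w_j}{\eta_j}.
\end{equation}
Always $\lambda_j\leq C$. If $d_j>R$, then $\mu_j=a$ and $\lambda_j=0$.

Suppose that $j$ is not rough. By (1c) and compactness, $\mu_j\geq c_0>0$ for all small $\ep$. Thus $\lambda_j\leq-c_0$ when $\eta_j$ is at least a constant $\eta_*$. If $\eta_j<\eta_*$ and $M\geq\eta_*/\ep$, then $w_m\leq2\ep$ for $|m-j|\leq R$, and \eqref{eq:a} gives $\lambda_j\leq-2a(1-1/\eta_j)+C\ep$. With $c_1=\min\{c_0,a/2\}$ and $\ep$ small, nodes that are not rough therefore satisfy
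\begin{equation}\label{eq:lambda}
\lambda_j\leq-c_1\ \text{ if }\eta_j\geq2,\qquad
\lambda_j\leq C\ep1_{\{d_j\leq R\}}\ \text{ if }\eta_j=1.
\end{equation}

\emph{2) The term $\mathcal F$.} Label the vacancies. Each listener \emph{selects} one of its vacancies uniformly, and this vacancy moves to the sender if a message is received. Every vacancy is selected with probability $1/M$. Let $q_\iota$ be the charge of vacancy $\iota$ before the slot, and let $d_\iota'$ be its distance to the nearest other vacancy after the slot. By \eqref{eq:split} and the Cauchy--Schwarz inequality,
\[
(v_m')^2/\eta_m'\leq(\eta_m-1_{\{B_m=0\}})q_m^2+\tilde q_m^2 .
\]
For a lone listener $\tilde q_{j'}=q_j$. The rest of $\tilde q$ has squared norm at most $C\sum q_j^2$, summed over the listeners that are not lone. It follows that
\begin{equation}\label{eq:F}
\mathcal F'\leq\sum_\iota q_\iota^2\bigl(2-\zeta^{d'_\iota}+C1_{\{\iota\text{ is selected by a listener that is not lone}\}}\bigr).
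\end{equation}

Consider a vacancy $\iota$ at $j$. If $d_j=\infty$, its term does not change. Otherwise fix a nearest other vacancy $\iota^*$. The event $d_\iota'>d_j$ requires that $\iota$ or $\iota^*$ be selected. It has probability at most $2/M$, and it raises $2-\zeta^{d}$ by at most $\zeta^{d_j}$. So node $j$ contributes at most $C_1v_j^2$ to the bound on $M\E[\mathcal F'-\mathcal F]$ given by \eqref{eq:F}, with $C_1$ independent of $\zeta$.

Now let $\eta_j=1$ and suppose that $j$ is not rough, so that $\tilde w_j\leq C\ep1_{\{d_j\leq R\}}$. With probability at least $(a/M)(1-\tilde w_j)(1-1/M)\geq a/(2M)$, node $j$ is a lone listener, $\iota$ moves toward $\iota^*$, and $\iota^*$ is not selected. On this event $d_\iota'\leq d_j-1$. Choose $\zeta$ so that $\frac a2(\zeta^{-1}-1)=4$. The contribution of $j$ is then at most
\begin{equation}\label{eq:single}
\bigl(-2\zeta^{d_j}+C\ep1_{\{d_j\leq R\}}\bigr)v_j^2 .
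\end{equation}

\emph{3) Choice of constants.} Take $\gamma=c_1/(2C_1)$. Then take $\ep$ so small that the terms $C\ep$ in \eqref{eq:lambda} and in $\gamma$ times \eqref{eq:single} add up to at most $\gamma\zeta^R$. The total coefficient of $v_j^2$ is now at most $-2c_2\zeta^{d_j}+C1_{\{j\text{ rough}\}}$, where $2c_2=\min\{c_1/2,\gamma\}$. Finally, \eqref{eq:Hv} and $\|A\hat v\|^2\leq\ip{\hat v}{A\hat v}\leq L^{-2}\mathcal E$ give
\[
2\ip{A\hat v}{Hv}=2a\ip{A\hat v}{\hat v}+2\ip{A\hat v}{Hv-av}\leq C_0L^{-2}\mathcal E+c_2\Xi .
\]
Substituting into \eqref{eq:step1} proves \eqref{eq:energy}.
\end{IEEEproof}

From now on $\zeta$, $\gamma$, and $\ep$ are fixed, and $k_0=t_0M$ with $t_0$ from Lemma~\ref{lem:ode}. The next lemma pays for the rough nodes with the dissipation that occurred $k_0$ slots earlier.

\begin{lemma}\label{lem:rough}
For $M$ large and every initial pair $(X,v)$,
\[
\E\mathcal R(k)\leq C\|v\|^2\ \text{ for }k\leq k_0,\qquad\E\mathcal R(k_0)\leq CM^{-2}\,\Xi(0).
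\]
\end{lemma}
\begin{IEEEproof}
By linearity $v(k)=\Gamma(k)v$, where the random matrix $\Gamma(k)$ does not depend on $v$. For $l\geq1$ we have $\E[|q_i|^l1_{\{B_i=0\}}]\leq|v_i|^l/M$. Expanding the fourth power of \eqref{eq:tangent} gives
\[
\E(v_j')^4\leq v_j^4+\frac CM\sum_{|i-j|\leq r+1}v_i^4 .
\]
Start from $v=\delta_m$, sum with the weights $e^{4\Lambda|j-m|}$, and iterate. For every $\Lambda>0$ we obtain
\begin{equation}\label{eq:Gamma}
\|\Gamma_{jm}(k)\|_{L^4}\leq C_\Lambda e^{-\Lambda|j-m|},\qquad k\leq k_0 .
\end{equation}
This implies the first assertion.

Let $p_j$ be the probability that $j$ is rough at time $k_0$, and fix a vacancy that starts at $m$. If $j$ is rough and $\ep M\geq1$, then at least two vacancies lie within distance $R$ of $j$. One of them is not the fixed vacancy, so it started at distance at least $d_m-|j-m|$ from $j$. The displacement of a vacancy is at most the number of times it is selected. This number is binomial with mean $t_0$, so its exponential moments are bounded uniformly in $M$. Each node starts with at most $M$ vacancies, and a union bound gives
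\[
p_j\leq CM\zeta^{4(d_m-|j-m|)}.
\]
Multiplying by the bound of Lemma~\ref{lem:ode} and taking eighth roots, we get $p_j^{1/4}\leq CM^{-1}\zeta^{(d_m-|j-m|)/2}$. By H\"older's inequality and \eqref{eq:Gamma} with $\Lambda$ large,
\[
\|v_j(k_0)1_{\{j\text{ rough}\}}\|_{L^2}\leq\sum_m|v_m|\,\|\Gamma_{jm}(k_0)\|_{L^4}\,p_j^{1/4}
\leq\frac CM\sum_me^{-|j-m|}\zeta^{d_m/2}|v_m|.
\]
Squaring and summing over $j$ gives the second assertion.
\end{IEEEproof}

We now compare long-time averages from two initial states. Let $\beta=(1+C_0/(ML^2))^{-1}$, and for a local function $f$ define
\[
\Psi_f(X)=\frac{1-\beta}N\sum_{k\geq0}\beta^k\,\E_X\sum_nf(\tau_nx(k)).
\]

\begin{lemma}\label{lem:compare}
There are constants $0<c_*<C_*$ such that the following holds for $M$ large and $N\geq L$. For any two states $X$ and $\tilde X$, put $y=\tilde x-x$ and $\omega=(N^{-1}\ip{\hat y}{A\hat y})^{1/2}+L^{-1/2}$. Then
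\[
|\Psi_f(\tilde X)-\Psi_f(X)|\leq C_{f,M}(|\bar y|+\omega),\qquad
|\Psi_h(\tilde X)-\Psi_h(X)-\vartheta\bar y|\leq C_M\,\omega
\]
for some $\vartheta\in[c_*,C_*]$.
\end{lemma}
\begin{IEEEproof}
\emph{1) Derivatives.} For a tangent vector $v$ at $X$, put
\[
\xi=\frac{1-\beta}N\sum_k\beta^k\E\,\Xi(k),\qquad
\lambda=M\ip{v}{D\Psi_h(X)},\qquad
e(v)^2=\frac1N\bigl(\ip{\hat v}{A\hat v}+L^{-2}\|v\|^2\bigr).
\]
Multiply \eqref{eq:energy} at time $k$ by $\beta^k$, take expectations, and sum over $k\leq K$. By the choice of $\beta$, the terms containing $\mathcal E$ telescope to at least $-M\mathcal E(0)/\beta$. By Lemma~\ref{lem:rough} and the Markov property,
\[
\sum_{k\leq K}\beta^k\E\mathcal R(k)\leq CM\|v\|^2+CM^{-2}\sum_{k\leq K}\beta^k\E\,\Xi(k).
\]
For $M$ large the last sum is absorbed by the dissipation. Since $|\ip{\one}{Hv}-aN\bar v|\leq C\sqrt{N\Xi}$ by \eqref{eq:Hv}, it follows first that $\xi<\infty$. We may then let $K\to\infty$. By \eqref{eq:inter}, $\lambda=\frac{1-\beta}N\sum_k\beta^k\E\ip{\one}{H(x(k))v(k)}$. Using $M(1-\beta)/\beta=C_0L^{-2}$, we find
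\begin{equation}\label{eq:xi}
\tfrac12c_2\,\xi\leq2\bar v\lambda+Ce(v)^2,\qquad|\lambda-a\bar v|\leq C\sqrt\xi .
\end{equation}

These inequalities give $\sqrt\xi+|\lambda|\leq C(|\bar v|+e(v))$. They also give $c_3(\lambda-a\bar v)^2\leq\bar v\lambda+Ce(v)^2$ for some $c_3>0$, and hence $c_3a^2\bar v^2\leq(1+2c_3a)\bar v\lambda+Ce(v)^2$. Treating the cases $|\bar v|>e(v)$ and $|\bar v|\leq e(v)$ separately, we conclude that
\begin{equation}\label{eq:dh}
|M\ip{v}{D\Psi_h}-\vartheta\bar v|\leq Ce(v)\quad\text{for some }\vartheta\in[c_*,C_*].
\end{equation}
For a general local $f$, the derivative $D_m\sum_nf(\tau_nx)$ takes one and the same value whenever $d_m$ exceeds the diameter of the support of $f$. Subtracting this value and using \eqref{eq:inter} and the conservation of $\bar v$ gives
\begin{equation}\label{eq:df}
|\ip{v}{D\Psi_f}|\leq C_{f,M}(|\bar v|+\sqrt\xi)\leq C_{f,M}(|\bar v|+e(v)).
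\end{equation}

\emph{2) Interpolation.} Regard a buffer as $M$ cells, filled from the bottom. For $s\in(0,1)$, let every cell independently take its state in $\tilde X$ with probability $s$ and its state in $X$ otherwise. Let $X^s$ count the filled cells. For a cell $\iota$ on which $X$ and $\tilde X$ differ, let $\sigma_\iota=1$ if it is filled in $\tilde X$ and $\sigma_\iota=-1$ otherwise. Let $p_\iota\in\{s,1-s\}$ be the probability that it is vacant. Summing over such cells at node $j$, set
\[
v_j=\sum_\iota\sigma_\iota\,p_\iota^{-1}\,1_{\{\iota\text{ vacant}\}} .
\]
This is a tangent vector at $X^s$. Differentiating the product law gives $\frac d{ds}\E\Psi_f(X^s)=\E\ip{v}{D\Psi_f(X^s)}$.

The $v_j$ are independent, with means $My_j$ and variances at most $M/(s(1-s))$. By the Fourier representation of $A$, its diagonal entries are at most $1/N+C/L$. Therefore
\[
\E e(v)^2+\E(\bar v-M\bar y)^2\leq\frac{C_M\,\omega^2}{s(1-s)} .
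\]
The square root of the right side is integrable in $s$. Integrating \eqref{eq:dh} and \eqref{eq:df} proves the lemma.
\end{IEEEproof}

\subsection{Stationary Laws}
An \emph{equilibrium} is a law on $\{0,\ldots,M\}^\Z$ that is invariant under both the shift and $P$. We write $\mu[f]$ for an expectation under $\mu$, including the draws $(B,U)$ if $f$ involves them. The density $\varrho=\lim_n n^{-1}(x_1+\cdots+x_n)$ exists almost surely. Neither a shift nor a slot changes $\varrho$, so the conditional laws of an equilibrium given $\varrho$ are almost surely equilibria.

We use the following consequence of the spectral theorem. If $y$ is a bounded shift-stationary sequence whose spatial averages tend to zero, then $(Ay)_0\to0$ in $L^2$ as $L\to\infty$.

\begin{lemma}\label{lem:fd}
Every equilibrium $\mu$ satisfies $2M\mu[(x_0-\varrho)h]=\mu[J_0^2]$.
\end{lemma}
\begin{IEEEproof}
Let $y=X-M\varrho$. The expectation of $L^2y_0(Ay)_0$ is unchanged by one slot. By \eqref{eq:chain}, (1b), and shift invariance, this says that
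\[
2\mu[((I-A)y)_0\,h]=\mu[J_0((I-A)J)_0].
\]
The spatial averages of $y$ tend to zero. So do those of $J$, because given $X$ it is the sum of a bounded gradient and a centered sequence with a finite range of dependence. Let $L\to\infty$.
\end{IEEEproof}

\begin{thm}\label{thm:eq}
Assume (1a)--(1d). There is an $M_0$, depending only on the protocol, such that the following hold for every $M\geq M_0$.
\begin{enumerate}
\item For each $\rho\in[0,1]$ there is exactly one equilibrium $\nu_\rho$ under which $\varrho=\rho$ almost surely. Every equilibrium has conditional law $\nu_\varrho$ given $\varrho$.
\item For every local $f$, the map $\rho\mapsto\nu_\rho[f]$ is Lipschitz. All difference quotients of $\Phi_M(\rho):=\nu_\rho[h]$ lie in $[c_*,C_*]$.
\item For all $\rho$, $\nu_\rho[(x_0-\rho)^2]\leq C/M$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Let $\nu$ and $\tilde\nu$ be equilibria with almost sure densities $\rho$ and $\tilde\rho$. Draw independent samples, close their coordinates $1,\ldots,N$ into a ring, and apply Lemma~\ref{lem:compare}. By time $k$ only $O(k)$ nodes are affected by the closing. Hence for fixed $L$, as $N\to\infty$, the expectations of $\Psi_f(X)$ and $\Psi_f(\tilde X)$ tend to $\nu[f]$ and $\tilde\nu[f]$. Also $\bar y\to\tilde\rho-\rho$ in $L^2$, and $N^{-1}\E\ip{\hat y}{A\hat y}\to\E[y^\circ_0(Ay^\circ)_0]$, where $y^\circ=y-(\tilde\rho-\rho)$. This limit tends to zero as $L\to\infty$. Thus
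\[
|\tilde\nu[f]-\nu[f]|\leq C_{f,M}|\tilde\rho-\rho|,\qquad
\tilde\nu[h]-\nu[h]=\vartheta(\tilde\rho-\rho),\quad\vartheta\in[c_*,C_*].
\]
This proves uniqueness, the statement on conditional laws, and part 2 on the set of densities that occur.

To see that every $\rho$ occurs, take a shift-invariant stationary law on a ring with $\lfloor\rho MN\rfloor$ messages. Stationarity of $\ip{\hat X}{(-\Delta)^{-1}\hat X}$ gives $2M\E[(x_0-\bar x)h]=\E[J_0^2-\bar J^2]\leq\E J_0^2$. Any local limit $\mu$ as $N\to\infty$ is an equilibrium with $\mu[\varrho]=\rho$ and $2M\mu[(x_0-\rho)h]\leq\mu[J_0^2]$. Subtracting the identity of Lemma~\ref{lem:fd} gives $\mu[(\varrho-\rho)\Phi_M(\varrho)]\leq0$. Since $\Phi_M$ is strictly increasing on the densities that occur, $\varrho=\rho$ almost surely.

For part 3, let $y=x-\rho\one$. Then $h_n(x)-h(\rho\one)=(\bar Hy)_n$, where $\bar H=\int_0^1H(\rho\one+sy)\,ds$. By shift invariance and $\nu_\rho[y_0]=0$,
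\[
\nu_\rho[y_0h]\geq\nu_\rho\Bigl[y_0^2\Bigl(\bar H_{00}-\tfrac12\sum_{m\neq0}(|\bar H_{0m}|+|\bar H_{m0}|)\Bigr)\Bigr].
\]
If node $0$ is not rough in $x$, it is not rough in any $\rho\one+sy$, and (1c) makes the factor multiplying $y_0^2$ at least $c_0$. By Lemma~\ref{lem:ode} and stationarity, the right side is at least $c_0\nu_\rho[y_0^2]-CM^{-9}$. By Lemma~\ref{lem:fd}, the left side is at most $1/(2M)$.
\end{IEEEproof}

Thus the density is the only parameter of an equilibrium. The proof also shows that $\nu_\rho$ is the local limit of shift-invariant stationary laws on rings.

\subsection{Convergence to PDE}\label{sec:pde}
Fix $M\geq M_0$ and $T>0$. Constants may now depend on $M$, $T$, and the data below. Put $ds=1/(N+1)$, $dt=ds^2/M$, $s_n=n\,ds$, and $t_k=k\,dt$. We run \eqref{eq:chain} on the nodes $1,\ldots,N$ with three additions.
\begin{itemize}
\item All other nodes are kept empty, so nodes $0$ and $N+1$ are sinks.
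\item The mark of node $n$ has law $\pi(u)(1+ds\,\ell(s_n,u))$, where $\ell$ is bounded and continuous in $s\in\mathbb R$, and $\sum_u\pi(u)\ell(s,u)=0$.
\item After the transmissions, node $n$ generates an independent Poisson number of messages with mean $g(s_n)ds^2$, where $g\geq0$ is continuous. Messages that do not fit in the buffer are lost.
\end{itemize}
Since $h_0=h_{N+1}=0$, no boundary terms will arise. Uniformly for $0\leq n\leq N$,
\[
\E[J_n\mid X]=h_n-h_{n+1}+ds\,\psi(s_n,\tau_nx)+o(ds),\qquad
\psi(s,x)=\E\Bigl[J_0\sum_{|m|\leq r}\ell(s,U_m)\Bigm|x\Bigr],
\]
where the last expectation uses the law $\pi$. Let $\Sigma_M(s,\rho)=\nu_\rho[\psi(s,\cdot)]$ and $\Pi_M(\rho)=\nu_\rho\{x_0<1\}$. Both are Lipschitz in $\rho$ by Theorem~\ref{thm:eq}. The limiting equation is
\begin{equation}\label{eq:pde}
\dot z=\pl_s^2\Phi_M(z)-\pl_s\bigl(\Sigma_M(s,z)\bigr)+g(s)\Pi_M(z),\qquad z(t,0)=z(t,1)=0,\qquad z(0,\cdot)=z_0 .
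\end{equation}
A \emph{weak solution} is a function $z\in L^2(0,T;H_0^1(0,1))$ with values in $[0,1]$ that is weakly continuous in $t$, starts at $z_0$, and satisfies the equation in distributions.

We compare the chain with a difference scheme $z^N$ with zero boundary values, started from the cell averages of $z_0$:
\begin{equation}\label{eq:scheme}
(z^N)'=z^N+\frac1M\bigl(\nabla^*\mathcal J+ds^2g\,\Pi_M(z^N)\bigr),\qquad
\mathcal J_n=\Phi_M(z^N_n)-\Phi_M(z^N_{n+1})+ds\,\Sigma_M(s_n,z_n^N).
\end{equation}
Grid functions are identified with their piecewise-constant extensions.

\begin{lemma}\label{lem:scheme}
After $M_0$ is increased in terms of $c_*$ and $C_*$ only, the following holds. For every measurable $z_0:[0,1]\to[0,1]$, \eqref{eq:pde} has a unique weak solution $z$. Moreover, $z^N\to z$ and $\mathcal J\to0$ in $L^2([0,T]\times[0,1])$, and $z^N(t)\to z(t)$ weakly for each $t$.
\end{lemma}
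\begin{IEEEproof}
If $M>2C_*$ and $N$ is large, the update \eqref{eq:scheme} is nondecreasing in each variable. Since $\Sigma_M(s,0)=\Sigma_M(s,1)=\Pi_M(1)=0$, it preserves $[0,1]$. Expanding the square, for $M$ large in terms of $c_*$ and $C_*$, gives
\[
\|(z^N)'\|^2-\|z^N\|^2\leq M^{-1}\bigl(-c_*\|\nabla z^N\|^2+C\,ds\bigr).
\]
Thus $\nabla z^N/ds$ and $\mathcal J/ds$ are bounded in $L^2([0,T]\times[0,1])$. By \eqref{eq:scheme}, the integral of $z^N$ against a function in $C_c^2(0,1)$ changes by $O(dt)$ per step. So a subsequence converges weakly at every time, and the gradient bound makes the convergence strong in $L^2([0,T]\times[0,1])$. Summation by parts shows that the limit is a weak solution.

The difference $e$ of two weak solutions satisfies
\begin{equation}\label{eq:unique}
\tfrac12\tfrac d{dt}\|e\|_{H^{-1}}^2\leq-c_*\|e\|_{L^2}^2+C\|e\|_{L^2}\|e\|_{H^{-1}} .
\end{equation}
Gronwall's lemma gives $e=0$, and so the whole sequence converges.
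\end{IEEEproof}

We can now prove the main theorem.

\begin{thm}\label{thm:pde}
Assume (1a)--(1d) and fix $M\geq M_0$. Suppose that $ds\sum_n\phi(s_n)x_n(0)\to\int_0^1\phi z_0$ in probability for every continuous $\phi$, where $z_0:[0,1]\to[0,1]$ is measurable. Let $z$ be the weak solution of \eqref{eq:pde}. Then, as $N\to\infty$, for every continuous $\phi$,
\begin{equation}\label{eq:main}
\max_{t_k\leq T}\Bigl|ds\sum_{n=1}^N\phi(s_n)\frac{X_n(k)}M-\int_0^1\phi\,z(t_k,\cdot)\Bigr|\to0\quad\text{in probability}.
\end{equation}
Moreover, for every local $f$ and every continuous $\phi(t,s)$,
\begin{equation}\label{eq:local}
dt\,ds\sum_{t_k<T}\sum_{n=1}^N\phi(t_k,s_n)f(\tau_nx(k))\to\int_0^T\!\!\int_0^1\phi\,\nu_{z}[f]\quad\text{in probability}.
\end{equation}
\end{thm}
\begin{IEEEproof}
\emph{1) The error in $H^{-1}$.} Let $e=x-z^N$. Let $G$ be the inverse of $-\Delta$ with zero boundary values, so that $ds\,G_{nm}=\min\{s_n,s_m\}-s_ns_m$. Define
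\[
\varphi=ds^2Ge,\qquad V=\nabla\varphi/ds,\qquad\mathcal H_N(t_k)=ds\,\E\ip e\varphi=ds\,\E\|V\|^2 .
\]
We have $|\varphi_n|,|V_n|\leq1$, and $\mathcal H_N(0)\to0$ by the assumption on the initial state.

Let $Q_n$ be the number of new messages admitted at $n$, minus $ds^2g(s_n)\Pi_M(z_n^N)$. Then $M(e'-e)=\nabla^*(J-\mathcal J)+Q$. With the local function $\chi=P1_{\{x_0<1\}}$,
\[
\E[Q_n\mid X]=ds^2g(s_n)\bigl(\chi(\tau_nx)-\Pi_M(z_n^N)\bigr)+o(ds^2).
\]
The total number of messages generated in a slot is Poisson with mean $O(ds)$. Hence $\E(\sum_n|Q_n|)^2=O(ds)$ and $\E\ip Q{GQ}=O(1)$. The operator $\nabla G\nabla^*$ is the orthogonal projection that subtracts the mean. It follows that
\[
M^2\,\E\ip{e'-e}{G(e'-e)}\leq\E\|J-\mathcal J\|^2+O(\sqrt N).
\]
Expand $\mathcal H_N$ over each slot, use $\Delta\varphi=-ds^2e$, and sum. Since $\mathcal J\to0$ in $L^2$, we obtain
\begin{align}
\mathcal H_N(t)\leq o(1)+dt\,ds\sum_{t_k<t}\sum_n\E\Bigl[&-2(x_n-z_n^N)\bigl(h_n-\Phi_M(z_n^N)\bigr)+\frac{J_n^2}M
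+2V_n\bigl(\psi(s_n,\tau_nx)-\Sigma_M(s_n,z_n^N)\bigr)\notag\\
&+2\varphi_ng(s_n)\bigl(\chi(\tau_nx)-\Pi_M(z_n^N)\bigr)\Bigr].\label{eq:H}
\end{align}
Here $J_n^2$ may be replaced by its conditional expectation under $\pi$, which is a local function of $\tau_nx$.

\emph{2) Local limits.} Fix $f$ and $\phi$ as in \eqref{eq:local}, and let
\[
W(k)=dt\,ds\sum_{l<k}\sum_n\phi(t_l,s_n)\bigl(f(\tau_nx(l))-\nu_{z_n^N(l)}[f]\bigr),\qquad
\Theta(k,n)=(t_k,s_n,\varphi_n(k),V_n(k),W(k)).
\]
Let $\mathfrak m_N$ be the sum over $(k,n)$ of $dt\,ds$ times the law of $(\Theta(k,n),\tau_nX(k))$. These measures live on a compact space. It suffices to argue along a subsequence on which they converge to some $\mathfrak m$.

The variable $\Theta$ is adapted, and it changes by $o(1)$ in mean when $n$ or $k$ increases by one. For $V$ and the index $k$, this follows from $V'-V=(ds/M)\nabla G(\nabla^*(J-\mathcal J)+Q)$ and the bounds in step 1. The other cases are immediate. Away from the sinks, the law of one slot in a fixed window differs from that of \eqref{eq:chain} by $O(ds)$. Summation by parts in $n$ and in $k$ therefore gives
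\[
\mathfrak m[F(\Theta)(u\circ\tau_1-u)]=\mathfrak m[F(\Theta)(Pu-u)]=0
\]
for all continuous $F$ and local $u$. So the conditional law of the configuration given $\Theta$ is an equilibrium. By Theorem~\ref{thm:eq}, its conditional law given $(\Theta,\varrho)$ is $\nu_\varrho$.

\emph{3) Closing the inequality.} Since $z^N\to z$ in $L^2$, and $z$ can be approximated in $L^2$ by continuous functions, we may pass to the limit in \eqref{eq:H}. Condition on $(\Theta,\varrho)$. By Lemma~\ref{lem:fd}, the term $J_0^2/M$ cancels $-2\nu_\varrho[(x_0-\varrho)h]$. By stationarity, $\nu_\varrho[\chi]=\Pi_M(\varrho)$. The integrand becomes
\[
-2(\varrho-z)\bigl(\Phi_M(\varrho)-\Phi_M(z)\bigr)+2V\bigl(\Sigma_M(s,\varrho)-\Sigma_M(s,z)\bigr)+2\varphi g\bigl(\Pi_M(\varrho)-\Pi_M(z)\bigr).
\]
By Theorem~\ref{thm:eq} this is at most $-c_*(\varrho-z)^2+C(V^2+\varphi^2)$. Put $\mathcal H=\limsup_N\mathcal H_N$. Using $\|\varphi\|\leq\|V\|$ and Fatou's lemma,
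\[
\mathcal H(t)+c_*\,\mathfrak m\bigl[(\varrho-z)^2;\ \text{time}\leq t\bigr]\leq C\int_0^t\mathcal H .
\]
Gronwall's lemma gives $\mathcal H=0$, and then $\varrho=z(t,s)$ holds $\mathfrak m$-almost everywhere. At the final time, $\E W^2\to2\mathfrak m[W\phi\,(f-\nu_z[f])]=0$, which proves \eqref{eq:local}.

Finally let $\phi\in C_c^2(0,1)$. By $\mathcal H=0$ and Lemma~\ref{lem:scheme}, the difference in \eqref{eq:main} tends to zero at each fixed time. In one slot, $ds\ip\phi x$ has conditional drift $O(dt)$ and conditional variance $O(dt\,ds)$. Doob's inequality makes the convergence uniform in time. Since $0\leq x\leq1$, approximation extends it to all continuous $\phi$.
\end{IEEEproof}

In this theorem only the number of nodes grows. Some spatial averaging is unavoidable, because each $x_n$ takes only $M+1$ values. By \eqref{eq:local}, the PDE also determines the averages of local quantities such as the collision rate and the fraction of full buffers.

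\section{Application to Wireless Line Networks}\label{sec:app}
\subsection{Network Model}
We take the one-dimensional network of~\cite{ZCHE} and add capture. Node $n$ is a transmitter with probability $X_n/M$. A transmitter addresses its right neighbor with probability $b+c_r(s_n)ds$, its left neighbor with probability $b+c_l(s_n)ds$, and neither otherwise. Here $0<b<1/2$ is constant, and $c_l$ and $c_r$ are continuous. As in~\cite{ZCHE}, every transmitter causes interference, whomever it addresses.

A listener with one transmitting neighbor receives any message addressed to it. A listener with two transmitting neighbors locks onto the left one with probability $\kappa$, onto the right one with probability $\kappa$, and onto neither otherwise. It receives a message if the neighbor it locks onto addresses it. We assume $0<\kappa\leq1/2$ and put $\theta=1-\kappa$. The collision rule of~\cite{ZCHE} is the case $\kappa=0$. The mark $U_n$ consists of the address and the locking choice of node $n$. Sinks and message generation are as in Section~\ref{sec:pde}.

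Even without bias and generation, this chain is neither reversible nor monotone, for any $M$. For reversibility, consider two messages in an otherwise empty line and let $\alpha=b/M$. The cycle of positions $\{1,3\}\to\{0,4\}\to\{1,4\}\to\{1,3\}$ has probability $\alpha^4(1-2\alpha)^2$, while its reverse has probability $\alpha^4(1-2\alpha)(1-\alpha-\kappa\alpha)$. For monotonicity, let nodes $\pm2$ be full and all others empty. After one slot both nodes $\pm1$ are nonempty with probability $b^2$. Adding a message at node $0$ lowers this probability to $b^2(1-(1-3\kappa^2)/M)$.

\subsection{Continuum Model with Fixed Buffers}
\begin{lemma}\label{lem:verify}
For $0<b<1/2$ and $0<\kappa\leq1/2$, the protocol satisfies (1a)--(1d).
\end{lemma}
\begin{IEEEproof}
To delete a link, let its transmitter address no one. To add an admissible link, let its transmitter address its listener, and let the listener lock onto that transmitter. No other link is affected, so (1a) holds. The mean current without bias is
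\[
b\bigl[x_n(1-x_{n+1})(1-\theta x_{n+2})-x_{n+1}(1-x_n)(1-\theta x_{n-1})\bigr],
\]
so (1b) holds with
\[
h(x)=b\bigl[x_0+\theta(1-x_0)x_{-1}x_1\bigr].
\]
At the constant profile $\rho$, $\pl_0h-|\pl_1h|-|\pl_{-1}h|=b[\kappa+\theta(1-\rho)^2]>0$, which is (1c).

For (1d), put $w=1-y$ and write the ODE as
\[
\dot y_n=b\sum_{i=\pm1,\pm2}a_i(y_{n+i}-y_n),\qquad a_{\pm1}=\kappa+\theta w_nw_{n\mp1},\qquad a_{\pm2}=\theta y_nw_{n\pm1}.
\]
The coefficients satisfy
\begin{equation}\label{eq:coef}
0\leq a_i\leq1,\qquad a_{\pm1}\geq\kappa,\qquad
\Bigl|\sum_iia_i\Bigr|=\theta|1-3y_n|\,|y_{n+1}-y_{n-1}|\leq2|y_{n+1}-y_{n-1}|.
\end{equation}
Suppose that a solution on $\mathbb R$ has $O:=\sup_{t,n,m}(y_n(t)-y_m(t))>0$. Let $\Lambda=16/\kappa$ and $\Omega(d)=\Lambda^{-1}\log(1+\epsilon d)$. For all small $\epsilon>0$,
\[
O_\epsilon:=\sup_{t,n,m}\bigl(y_n(t)-y_m(t)-\Omega(|n-m|)\bigr)\geq O/2 .
\]
Along a maximizing sequence $|n-m|$ is bounded. After translating and passing to a limit, we may assume that the supremum is attained at some $(t,n,m)$. By reflection symmetry we may take $d=n-m\geq1$. We claim that $\dot y_n(t)<0$ if $\epsilon$ is small.

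If $d=1$, then $y_{n-1}-y_n\leq-O/2$, while maximality gives $y_{n+i}-y_n\leq2\epsilon$ for the other $i$. Hence $\dot y_n/b\leq-\kappa O/2+6\epsilon<0$.

If $d\geq2$, let $p=\epsilon/(\Lambda(1+\epsilon d))$. By maximality, for $|i|\leq2$,
\[
y_{n+i}-y_n=\Omega(d+i)-\Omega(d)-e_i=\Lambda^{-1}\log(1+i\Lambda p)-e_i\quad\text{with }e_i\geq0 .
\]
For small $\epsilon$ this is at most $ip-\Lambda i^2p^2/4-e_i$, and $|y_{n+1}-y_{n-1}|\leq3p+e_1+e_{-1}$. By \eqref{eq:coef},
\[
\dot y_n/b\leq2p(3p+e_1+e_{-1})-8p^2-\kappa(e_1+e_{-1})<0 .
\]
This proves the claim. The argument used only \eqref{eq:coef}, so it applies to $-y$ at node $m$ and gives $\dot y_m(t)>0$. But $y_n-y_m$ has a maximum at time $t$, a contradiction. Thus $y$ is constant in space, and then also in time.
\end{IEEEproof}

Let $c=c_l-c_r$, and define
\[
\Phi(\rho)=b\bigl[\rho+\theta\rho^2(1-\rho)\bigr],\qquad\sigma(\rho)=\rho(1-\rho)(1-\theta\rho).
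\]
Taylor expansion of the mean current, as in~\cite{ZCHE}, leads to the mean-field equation
\begin{equation}\label{eq:mf}
\dot z=\pl_s^2\Phi(z)+\pl_s\bigl(c\,\sigma(z)\bigr)+g .
\end{equation}
At $\kappa=0$ this is the equation of~\cite{ZCHE} with constant $b$.

\begin{prop}\label{prop:net}
Let $0<b<1/2$ and $0<\kappa\leq1/2$. For every fixed $M\geq M_0(b,\kappa)$, the conclusions of Theorems~\ref{thm:eq} and~\ref{thm:pde} hold for the network. The limit $z_M$ solves
\begin{equation}\label{eq:net}
\dot z=\pl_s^2\Phi_M(z)+\pl_s\bigl(c\,\sigma_M(z)\bigr)+g\,\Pi_M(z),\qquad
\sigma_M(\rho)=\nu_\rho[x_0(1-x_1)(1-\theta x_2)],
\end{equation}
and $|\Phi_M-\Phi|+|\sigma_M-\sigma|\leq C/M$ on $[0,1]$. If \eqref{eq:mf}, with the same initial and boundary data, has a weak solution $z_\infty\leq1-\delta$ for some $\delta>0$, then
\[
\|z_M-z_\infty\|_{L^2([0,T]\times[0,1])}\leq C/M .
\]
The constants $C$ do not depend on $M$.
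\end{prop}
\begin{IEEEproof}
The two theorems apply by Lemma~\ref{lem:verify}. Here
\[
\psi(s,x)=c_r(s)x_0(1-x_1)(1-\theta x_2)-c_l(s)x_1(1-x_0)(1-\theta x_{-1}).
\]
By uniqueness, $\nu_\rho$ is invariant under reflection. Hence $\Sigma_M=-c\,\sigma_M$, which gives \eqref{eq:net}. When a polynomial is expanded about the constant profile $\rho$, its linear terms have mean zero under $\nu_\rho$. Part 3 of Theorem~\ref{thm:eq} bounds the remainder by $C/M$, which proves the estimates on $\Phi_M$ and $\sigma_M$.

Let $e=z_M-z_\infty$. Where $z_M\leq1-\delta/2$, Chebyshev's inequality gives $1-\Pi_M(z_M)\leq C/(M\delta^2)$. Elsewhere $1-\Pi_M(z_M)\leq1\leq2|e|/\delta$. Also $|\sigma_M(z_M)-\sigma(z_\infty)|\leq C(|e|+1/M)$ and $e\,(\Phi_M(z_M)-\Phi(z_\infty))\geq c_*e^2-C|e|/M$. The computation behind \eqref{eq:unique} now gives
\[
\tfrac d{dt}\|e\|_{H^{-1}}^2+c_*\|e\|_{L^2}^2\leq C\|e\|_{H^{-1}}^2+CM^{-2},
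\]
with $C$ independent of $M$. Gronwall's lemma completes the proof.
\end{IEEEproof}

The proposition separates the two approximations that are combined in~\cite{ZCHE}. A PDE emerges because the number of nodes is large. Beyond the threshold $M_0$, the buffer size affects only its coefficients, and the factor $\Pi_M$ accounts for overflow. These coefficients depend only on $b$, $\kappa$, and $M$, so the same ones serve for every routing bias and every load.

\section{Conclusion and Future Work}
For line networks satisfying (1a)--(1d), we proved uniqueness of the equilibrium at each density and convergence to a nonlinear PDE, for every sufficiently large fixed buffer size. The conditions are checked on a single slot and on the mean-field ODE. They hold for queue-based random access with $b<1/2$ and any capture probability in $(0,1/2]$.

Several questions remain open. Our threshold $M_0$ comes from a compactness argument and is not explicit, and we obtain no rate in $N$. The value $b=1/2$ is excluded by (1a). For $\kappa=0$, every configuration without two adjacent non-full nodes is frozen. There are then many equilibria at each density in $(1/2,1)$, so part 1 of Theorem~\ref{thm:eq} fails and a fixed-buffer limit would need a different argument. Finally, in two dimensions the mean current of the collision protocol is not a gradient. The construction of the tangent process does not use that property, but the energy estimate does.

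\begin{thebibliography}{19}
\bibitem{CEH} E. K. P. Chong, D. Estep, and J. Hannig, ``Continuum modeling of large networks,'' \emph{Int. J. Numer. Model.}, vol.~21, pp.~169--186, 2008.
\bibitem{ZCHE} Y. Zhang, E. K. P. Chong, J. Hannig, and D. Estep, ``Continuum limits of Markov chains with application to network modeling,'' arXiv:1106.4288, 2011.
\bibitem{Roberts} L. G. Roberts, ``ALOHA packet system with and without slots and capture,'' \emph{Comput. Commun. Rev.}, vol.~5, no.~2, pp.~28--42, 1975.
\bibitem{Access} Y. Zhang, E. K. P. Chong, J. Hannig, and D. Estep, ``Approximating extremely large networks via continuum limits,'' \emph{IEEE Access}, vol.~1, 2013.
\bibitem{AAA} Y. Zhang, E. K. P. Chong, J. Hannig, and D. Estep, ``Continuum modeling and control of large nonuniform wireless networks via nonlinear partial differential equations,'' \emph{Abstr. Appl. Anal.}, Art.~262581, 2013.
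\bibitem{VTF} B. N. Vellambi, N. Torabkhani, and F. Fekri, ``Throughput and latency in finite-buffer line networks,'' arXiv:1012.2628, 2010.
\bibitem{GPV} M. Z. Guo, G. C. Papanicolaou, and S. R. S. Varadhan, ``Nonlinear diffusion limit for a system with nearest neighbor interactions,'' \emph{Commun. Math. Phys.}, vol.~118, pp.~31--59, 1988.
\bibitem{Yau} H.-T. Yau, ``Relative entropy and hydrodynamics of Ginzburg--Landau models,'' \emph{Lett. Math. Phys.}, vol.~22, pp.~63--80, 1991.
\bibitem{MM} A. Menegaki and C. Mouhot, ``A consistence-stability approach to hydrodynamic limit of interacting particle systems on lattices,'' arXiv:2212.00079, 2022.
\bibitem{FGW} T. Funaki, C. Gu, and H. Wang, ``Quantitative homogenization and hydrodynamic limit of non-gradient exclusion process,'' arXiv:2404.12234, 2024.
\bibitem{FGHS} C. Franceschini, P. Gon\c{c}alves, K. Hayashi, and M. Sasada, ``Degree-preserving conservative processes and a unified approach for their hydrodynamics,'' arXiv:2604.03548, 2026.
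\bibitem{BGRS} C. Bahadoran, H. Guiol, K. Ravishankar, and E. Saada, ``Euler hydrodynamics of one-dimensional attractive particle systems,'' \emph{Ann. Probab.}, vol.~34, pp.~1339--1369, 2006.
\bibitem{BK} J. Bricmont and A. Kupiainen, ``Diffusion in energy conserving coupled maps,'' arXiv:1102.3831, 2011.
\bibitem{FS} T. Funaki and H. Spohn, ``Motion by mean curvature from the Ginzburg--Landau $\nabla\phi$ interface model,'' \emph{Commun. Math. Phys.}, vol.~185, pp.~1--36, 1997.
\bibitem{HS} B. Helffer and J. Sj\"ostrand, ``On the correlation for Kac-like models in the convex case,'' \emph{J. Stat. Phys.}, vol.~74, pp.~349--409, 1994.
\bibitem{CJ} D. Chafa\"i and A. Joulin, ``Intertwining and commutation relations for birth--death processes,'' \emph{Bernoulli}, vol.~19, pp.~1855--1879, 2013.
\bibitem{BESS} O. Blondel, C. Erignoux, M. Sasada, and M. Simon, ``Hydrodynamic limit for a facilitated exclusion process,'' \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, vol.~56, pp.~667--714, 2020.
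\bibitem{IL} H. Ishii and P.-L. Lions, ``Viscosity solutions of fully nonlinear second-order elliptic partial differential equations,'' \emph{J. Differential Equations}, vol.~83, pp.~26--78, 1990.
\bibitem{Kurtz} T. G. Kurtz, ``Solutions of ordinary differential equations as limits of pure jump Markov processes,'' \emph{J. Appl. Probab.}, vol.~7, pp.~49--58, 1970.
\end{thebibliography}
\end{document}
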